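\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Range}{\mathfrak{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\sz}{\underline{0}}
\newcommand{\mS}{m_v^{\mathrm S}}
\newcommand{\mN}{m_v^{\mathrm N}}
\newcommand{\mC}{m_v^{\mathrm C}}

\begin{document}

\title{\textsc{A Short Proof of the Generic Minimum Synthesis Length in Oversampled FIR Filter Banks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharif and Bresler gave a sufficient length and a necessary length for synthesis filters that achieve perfect reconstruction (PR) from a generic finite impulse response (FIR) analysis bank with at least two-fold oversampling. Each bound rests on its own matrix-filling algorithm. We obtain both from one explicit bank, $h_i[n]=2^{(Cn-Di)^2}$, where $C$ is the number of channels and $D$ the subsampling factor. For this bank, each determinant that we need is a sum of signed powers of two in which the smallest power occurs once, so it cannot vanish. The argument works for every $C>D$ and leaves no gap between the bounds: for analysis filters of length $m_h>D$, the generic minimum synthesis length is $D\lceil (m_h-D)/(C-D)\rceil$, as Sharif and Bresler conjectured. It also identifies all feasible delays.
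\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Short synthesis filters for generic filter banks}

A $C$-channel filter bank (FB) with $D$-fold subsampling is \emph{oversampled} when $C>D$. In multi-channel sensing the analysis filters come from the measuring device, so it is natural to regard them as generic and to ask how short the synthesis filters can be if PR is required.

Harikumar and Bresler \cite{HB} answered this for $D=1$. For general $D$, Law, Fossum, and Do \cite{LFD} showed that a generic oversampled FB has an FIR inverse. Sharif and Bresler \cite{SB} then bounded the length of the inverse for $C\ge 2D$. Their main result has two halves: generically, PR is feasible from a \emph{sufficient length} $\mS$ upward \cite[Props.~1 and 2]{SB}, and infeasible below a \emph{necessary length} $\mN$ \cite[Prop.~3]{SB}. On the basis of simulations, they conjectured that the true threshold is the \emph{counting length} $\mC$, at which each PR system first has at least as many unknowns as equations.

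\subsection{Generic block-Toeplitz matrices}

The matrices of these systems have been studied in two other settings. Within the theory of minimal polynomial bases, Van Dooren and Dopico \cite{VD,DV} proved that Sylvester and trimmed Sylvester matrices generically have full rank. In FB terms, this already gives the sufficiency half of the conjecture. Full rank alone does not give the necessity half, because a tall matrix of full rank can have a unit vector in its range.

In coding theory, a matrix is \emph{superregular} if a minor vanishes only when the zero pattern forces it to. Superregular matrices have been built from binomial coefficients \cite{GRS}, and by Almeida, Napp, and Pinto \cite{ANP13,ANP16} from powers whose exponents double along rows and columns. The latter authors also bound the number of nonzero entries in combinations of the columns \cite[Thm.~3.1]{ANP16}. Lieb \cite{Lieb} applied both constructions to banded block-Toeplitz matrices, and Alfarano et al.\ \cite{ANNR} combined quadratic exponents with Vandermonde blocks.

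\subsection{Present Work}

We answer the following two questions with one argument.

\noindent\textbf{[Q.1]} \emph{Length}: for which synthesis lengths does a generic oversampled FB admit PR?\\
\noindent\textbf{[Q.2]} \emph{Delay}: for such a length, which reconstruction delays can be attained?

The proof in \cite{SB} uses two algorithms that place ones in a polyphase matrix. Each needs a case analysis at the structural zeros and a covering lemma, and the second needs a further correction that depends on the delay. We replace all of this by one formula for the taps, which is independent of the synthesis length and of the delay. Checking it takes one count and one exchange of two indices. No result on minimal bases or superregularity is used.

Several ingredients are borrowed. Testing a generic rank property on a single example is the method of \cite{HB,SB}. Making a minor nonzero by isolating a term of extreme exponent is the device of \cite{ANP13,ANP16,ANNR}. The exchange step is the usual proof of the rearrangement inequality \cite[Ch.~X]{HLP}, and kernels of the form $q^{(x-y)^2}$ are classical in total positivity \cite{Karlin}. Our contribution is a choice of taps and of columns for which these ingredients give necessity and sufficiency together. We are not aware of an earlier proof that the counting length is necessary for $D>1$.

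Section \ref{sec:prelim} writes PR as a set of linear systems. Section \ref{sec:main} states and proves the exact threshold, and Section \ref{sec:relations} reads off the propositions and the conjecture of \cite{SB}. Two routine lemmas are verified in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Setup}

Scalars may be taken real or complex. All indices start at $0$. We write $\delta_a$ for the unit vector with its $1$ in position $a$, and $\Range(A)$ for the column space of $A$.

For $0\le i<C$, the analysis filter $h_i$ is supported on $0\le n<m_h$ and the synthesis filter $v_i$ on $0\le n<m_v$. We assume $C>D$ and, as in \cite{SB}, $m_h\ge D$. The FB maps $x$ to $\hat x$ by
\begin{equation}\label{eq:fb}
y_i[t]=\sum_{s}h_i[Dt-s]\,x[s],\qquad
\hat x[n]=\sum_{i=0}^{C-1}\sum_t v_i[n-Dt]\,y_i[t].
\end{equation}
It achieves \emph{PR with delay $n_0$} if $\hat x[n]=x[n-n_0]$ for all $x$ and $n$.

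A property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial in the $Cm_h$ analysis taps. Such a zero set is closed, nowhere dense, and of measure zero, as the definition in \cite{SB} requires. Finitely many generic properties hold generically together, since their polynomials can be multiplied.

\subsection{PR in the Time Domain}

For $k\ge1$, let $N_k=m_h+D(k-1)$, and define the $N_k\times Ck$ matrix $T_k$ by
\begin{equation}\label{eq:T}
T_k[a,\,Cj+i]=h_i[a-Dj],\qquad 0\le a<N_k,\quad 0\le j<k,\quad 0\le i<C.
\end{equation}
The $C$ columns with a given $j$ form \emph{block} $j$. They are the analysis filters delayed by $Dj$ samples, so their taps occupy the rows
\begin{equation}\label{eq:band}
Dj\le a\le Dj+m_h-1.
\end{equation}
The other entries of the block are \emph{structural zeros}.

For $0\le p<D$, a synthesis filter has $k_p=\lceil (m_v-p)/D\rceil$ taps whose index is congruent to $p$ modulo $D$. The least of these numbers is $k_{D-1}=\lfloor m_v/D\rfloor$. Substituting one half of \eqref{eq:fb} into the other gives the standard PR criterion (see the Appendix).

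\begin{lemma}\label{lem:PR}
If $m_v<D$, then PR is impossible. If $m_v\ge D$, then a length-$m_v$ synthesis bank achieving PR with delay $n_0$ exists if and only if
\[
0\le n_0-p<N_{k_p}\quad\text{and}\quad \delta_{n_0-p}\in\Range(T_{k_p})
\qquad\text{for } p=0,\dots,D-1.
\]
\end{lemma}

\section{Minimum Length for PR Synthesis Filters: Generic Necessary and Sufficient Condition}\label{sec:main}

\subsection{Statement of the result}

\noindent\textbf{Definition.} Let $k^\ast$ be the least $k\ge1$ with $Ck\ge N_k$. The \emph{exact length} is
\begin{equation}\label{eq:mstar}
m_v^\ast=Dk^\ast=D\max\left\{1,\left\lceil\frac{m_h-D}{C-D}\right\rceil\right\}.
\end{equation}

\begin{proposition}[exact length]\label{prop:main}
Let $C>D$ and $m_h\ge D$. For a generic analysis bank, the following holds for all $m_v\ge1$ and all integers $n_0$: a length-$m_v$ synthesis bank achieving PR with delay $n_0$ exists if and only if
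\[
m_v\ge m_v^\ast\qquad\text{and}\qquad D-1\le n_0\le m_h+m_v-D-1 .
\]
\end{proposition}

\subsection{Proof of the exact-length proposition}\label{sec:proof}

Both directions come from the following property of $T_k$.

\begin{proposition}\label{prop:rows}
Fix $k\ge1$ and let $M=\min(Ck,N_k)$. Generically, every $M$ rows of $T_k$ are linearly independent.
\end{proposition}

\begin{IEEEproof}
Fix rows $a_0<\dots<a_{M-1}$. Since $Dk\le M\le Ck$, we can choose columns $b_0<\dots<b_{M-1}$ that include at least $D$ from every block. There are finitely many sets of rows, so it suffices to show that the resulting minor, a polynomial in the taps, is nonzero for one analysis bank.

The minor has no structural zero on its diagonal. Indeed, if $b_r$ lies in block $j$, then at least $Dj$ chosen columns precede it and at least $D(k-1-j)$ follow it. Equally many chosen rows precede and follow $a_r$, so
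\[
Dj\le a_r\le N_k-1-D(k-1-j)=Dj+m_h-1,
\]
which is \eqref{eq:band}.

Now take
\begin{equation}\label{eq:witness}
h_i[n]=2^{(Cn-Di)^2},\qquad 0\le n<m_h .
\end{equation}
Because $C(a-Dj)-Di=Ca-D(Cj+i)$, every entry $T_k[a,b]$ other than a structural zero equals $2^{(Ca-Db)^2}$. In the expansion of the minor, the term of a permutation $\sigma$ is therefore $0$ or $\pm2^{E(\sigma)}$, where
\[
E(\sigma)=\sum_{r=0}^{M-1}\big(Ca_r-Db_{\sigma(r)}\big)^2,
\]
and the term of the identity is not $0$. If $r<s$ and $\sigma(r)>\sigma(s)$, exchanging these two values lowers $E$ by
\[
2CD\,(a_s-a_r)\big(b_{\sigma(r)}-b_{\sigma(s)}\big)>0 .
\]
Thus the identity is the unique minimizer of $E$ over all permutations. The minor is $2^{E(\mathrm{id})}$ times an odd integer, and so it is nonzero.
\end{IEEEproof}

Fig.~\ref{fig:example} shows the construction in a small case.

\begin{figure}[t]
\[
T_2=\left[\begin{array}{ccc|ccc}
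\boxed{2^{0}} & 2^{4} & 2^{16} & \sz & \sz & \sz\\
2^{9} & \boxed{2^{1}} & 2^{1} & \sz & \sz & \sz\\
2^{36} & 2^{16} & \boxed{2^{4}} & 2^{0} & 2^{4} & 2^{16}\\
2^{81} & 2^{49} & 2^{25} & \boxed{2^{9}} & 2^{1} & 2^{1}\\
\sz & \sz & \sz & 2^{36} & \boxed{2^{16}} & 2^{4}\\
\sz & \sz & \sz & 2^{81} & 2^{49} & \boxed{2^{25}}
\end{array}\right]
\]
\caption{The bank \eqref{eq:witness} for $C=3$, $D=2$, $m_h=4$, where $k^\ast=2$. Underlining marks the structural zeros. The boxed entries have product $2^{55}$, and every other term of the determinant is divisible by $2^{56}$.}
\label{fig:example}
\end{figure}

\begin{IEEEproof}[Proof of Proposition \ref{prop:main}]
Generically, the conclusion of Proposition \ref{prop:rows} holds for all of $k=1,\dots,k^\ast$. For any such bank we have the following dichotomy.

(A) \emph{If $k\ge k^\ast$, then $T_k$ has full row rank.} For $k=k^\ast$ this is Proposition \ref{prop:rows} with $M=N_k$. If it holds for $k$, then the first $k$ blocks of $T_{k+1}$ span the first $N_k$ coordinates and its last $k$ blocks span the last $N_k$. These cover all $N_k+D$ coordinates, since $N_k\ge D$.

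(B) \emph{If $1\le k<k^\ast$, then $\Range(T_k)$ contains no $\delta_a$.} Here $M=Ck\le N_k-1$. If $T_kw=\delta_a$, then any $Ck$ rows other than row $a$ annihilate $w$. They are independent, so $w=0$, a contradiction.

If $m_v<m_v^\ast$, then either $m_v<D$ or $1\le k_{D-1}<k^\ast$. Lemma \ref{lem:PR} and (B) exclude PR with any delay.

If $m_v\ge m_v^\ast$, then every $k_p\ge k^\ast$. By Lemma \ref{lem:PR} and (A), PR is feasible exactly when
\[
p\le n_0\le m_h-1+\big(p+D(k_p-1)\big)\qquad\text{for } p=0,\dots,D-1 .
\]
The numbers $p+D(k_p-1)$ are the last synthesis tap indices in the $D$ residue classes, that is, $m_v-D,\dots,m_v-1$ in some order. The condition is therefore $D-1\le n_0\le m_h+m_v-D-1$.
\end{IEEEproof}

\section{The Sufficient, Necessary, and Counting Lengths}\label{sec:relations}

We now recover the statements of \cite{SB} in their original form. Put $d_\ell=\lceil (m_h-\ell)/D\rceil-1$ and $k=\lfloor m_v/D\rfloor$. For $C\ge2D$, the lengths $\mS$ and $\mN$ are the least $m_v\ge D$ satisfying, respectively,
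\begin{equation}\label{eq:SN}
\sum_{\ell=0}^{D-1}\left\lceil\frac{d_\ell}{k}\right\rceil\le C-D
\qquad\text{and}\qquad
\sum_{\ell=0}^{D-1}\left\lfloor\frac{d_\ell}{k}\right\rfloor\le C-D .
\end{equation}
The counting length is $\mC=D\lceil(m_h-D)/(C-D)\rceil$, which equals $m_v^\ast$ when $m_h>D$. Dropping the rounding in \eqref{eq:SN} gives the next lemma (see the Appendix).

\begin{lemma}\label{lem:order}
If $C\ge2D$, then $\mN\le m_v^\ast\le\mS$.
\end{lemma}

The delays considered in \cite{SB} are the $n_0\ge0$ with
\begin{equation}\label{eq:SBdelay}
\lceil n_0/D\rceil\le\lfloor m_h/D\rfloor+\lfloor m_v/D\rfloor-2 .
\end{equation}
For these, PR is expressed there by $D$ systems $\bH_pw_p=\delta_{\kappa(p,n_0)}$, one for each phase $p$, where $\kappa(p,n_0)$ is a certain row index. The polyphase matrix $\bH_p$, displayed in \cite[Fig.~2]{SB}, has the entry $h_i[D(t-j)+\ell]$ in row $(\ell,t)$ and column $(i,j)$, for $0\le t<d_\ell+k_p$ and $0\le j<k_p$. Setting $a=Dt+\ell$ shows that $\bH_p$ is $T_{k_p}$ with its rows and columns reordered.

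\begin{corollary}[Propositions 1--3 and the conjecture of \cite{SB}]\label{cor:SB}
The following hold generically.
\begin{itemize}
\item[(i)] If $C\ge2D$ and $m_v\ge\mS$, then every $\bH_p$ has full row rank, and PR in the formulation of \cite{SB} is feasible for every delay in \eqref{eq:SBdelay}.
\item[(ii)] If $C\ge2D$ and $m_v<\mN$, then PR is infeasible for every delay.
\item[(iii)] If $C>D$ and $m_h>D$, then a length-$m_v$ PR synthesis bank exists if and only if $m_v\ge\mC$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
If $m_v\ge m_v^\ast$, then by (A) every $\bH_p$ has full row rank, so all $D$ systems are solvable. If $D\le m_v<m_v^\ast$, then by (B) the system for $p=D-1$ has no solution, whatever the index $\kappa$. If $m_v<D$, one output phase is identically zero. Now apply Lemma \ref{lem:order} for (i) and (ii), and $\mC=m_v^\ast$ for (iii).
\end{IEEEproof}

\smallskip
\noindent$\bullet$ \emph{The two delay ranges use different time origins.} With the causal filters of \eqref{eq:fb}, no bank attains a delay below $D-1$. The systems in \cite{SB} admit $n_0=0$ because every analysis polyphase component is taken to start at lag zero. Corollary \ref{cor:SB} is unaffected, since (A) and (B) treat all unit vectors alike. In the time domain, advancing the analysis filters by $D-1$ samples moves the window of Proposition \ref{prop:main} to $0\le n_0\le m_h+m_v-2D$, which contains \eqref{eq:SBdelay}.

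\smallskip
\noindent$\bullet$ \emph{Both inequalities in Lemma \ref{lem:order} can be strict.} For $C=7$, $D=3$, and $m_h=30$, the three lengths are $\mN=15$, $m_v^\ast=21$, and $\mS=27$.

\section{Summary and Conclusions}

The bank $h_i[n]=2^{(Cn-Di)^2}$ shows that, generically, any $\min(Ck,N_k)$ rows of $T_k$ are independent. Hence the range of $T_k$ contains every unit pulse when $T_k$ is square or wide, and none when it is tall. This proves the sufficient-length and necessary-length propositions of Sharif and Bresler together, and confirms their conjecture for every oversampling factor above one. The explicit bank serves only as an algebraic certificate; the argument gives no estimate of the noise gain of a shortest synthesis bank.

\appendices
\section{Proofs of Lemmas}

\subsection*{Proof of Lemma \ref{lem:PR}}

In \eqref{eq:fb}, write $n=Du+p$ with $0\le p<D$, and substitute $j=u-t$ and $a=Du-s$. This gives
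\[
\hat x[Du+p]=\sum_a g_p[a]\,x[Du-a],\qquad
g_p[a]=\sum_{j=0}^{k_p-1}\sum_{i=0}^{C-1}h_i[a-Dj]\,v_i[Dj+p].
\]
So PR with delay $n_0$ holds if and only if each $g_p$ is the unit pulse at $n_0-p$. If $m_v<D$, then $k_{D-1}=0$ and $g_{D-1}=0$, so PR fails. Otherwise $g_p$ vanishes outside $0\le a<N_{k_p}$, and on that interval it equals $T_{k_p}w_p$, where $w_p[Cj+i]=v_i[Dj+p]$. The vectors $w_0,\dots,w_{D-1}$ partition the synthesis taps and can thus be chosen independently. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:order}}

The number $d_\ell+1$ counts the indices in $\{0,\dots,m_h-1\}$ congruent to $\ell$ modulo $D$, so $\sum_\ell d_\ell=m_h-D$. Hence
\[
\sum_{\ell=0}^{D-1}\left\lfloor\frac{d_\ell}{k}\right\rfloor
\le\frac{m_h-D}{k}\le
\sum_{\ell=0}^{D-1}\left\lceil\frac{d_\ell}{k}\right\rceil .
\]
The lengths $\mN$, $m_v^\ast$, and $\mS$ are the least $m_v\ge D$ for which the left, middle, and right expressions, respectively, are at most $C-D$. \hfill$\square$

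\end{document}
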